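# Limits on the proximity and update parameters of a predictor-corrector interior-point algorithm for symmetric cone horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how large the fixed proximity parameter $\tau$ and update parameter $\theta$ can be in the predictor-corrector algorithm of Darvay and Rigó for Cartesian $P_*(\kappa)$ horizontal linear complementarity problems over a product of symmetric cones of total rank $r$. For every product with at least two factors we construct a problem that gives two obstructions. The algorithm loses strict feasibility unless $\tau$ and $\theta\sqrt r$ are $O((1+\kappa)^{-1/2})$, and it leaves its neighbourhood of the central path unless both are $O((1+\kappa)^{-1})$. The second obstruction is asymptotically exact: as $\kappa\to\infty$, the rescaled parameters that preserve the neighbourhood fill a half-disc. The first obstruction has the right exponent. For every $\eta>0$ there is a constant $\gamma(\eta)>0$ such that the unmodified algorithm, started in the neighbourhood, converges whenever $\tau$ and $\theta\sqrt r$ are at most $\gamma(\eta)(1+4\kappa)^{-1/2-\eta}$. Hence the exponent of $\kappa$ in its iteration bound can be lowered from $1$ to any number above $1/2$, and to no number below $1/2$, while the factor $\sqrt r$ is kept.

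**Keywords** Horizontal linear complementarity problem · Cartesian product of symmetric cones · Predictor-corrector interior-point algorithm · Handicap · Lower bound

JEL code: C61

## 1 Introduction

Kojima et al. [10] showed that interior-point algorithms (IPAs) solve $P_*(\kappa)$ linear complementarity problems (LCPs) in a number of iterations that is linear in the handicap $\kappa$. This dependence matters, because the handicap can be exponential in the size of the data [7]. Luo and Xiu [11] treated Cartesian $P_*(\kappa)$ problems over symmetric cones, and Asadi et al. [2] introduced the symmetric cone horizontal linear complementarity problem (SCHLCP).

Darvay et al. [5] gave a predictor-corrector (PC) IPA for $P_*(\kappa)$-LCPs, based on the algebraic equivalent transformation [4] with $\varphi(t)=t-\sqrt t$. Darvay and Rigó [6] extended it to Cartesian $P_*(\kappa)$-SCHLCPs. They proved that every iteration ends in the $\tau$-neighbourhood of the central path if

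$$0<\tau\le\frac1{6+8\kappa},\qquad 0<\theta\le\frac{\tau}{\sqrt r}. \tag{1}$$

The largest of these parameters give $O((1+\kappa)\sqrt r\log(r\mu^0/\epsilon))$ iterations.

For the nonnegative orthant, the dependence on $\kappa$ was improved recently. E.-Nagy and Végh [8] replaced the handicap by its optimum over row scalings. Ma, Végh and Vladu [12] proved that

$$O\big(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\}\big) \tag{2}$$

Newton steps reduce the gap of an LCP with $n$ variables by a constant factor. Lower bounds for IPAs in linear programming, where $\kappa=0$, can be found in [1,13,17].

In this paper we determine how far the region (1) can be enlarged. The answer depends on what is required of the iterates. We construct one example, on any product with at least two factors, and we show that it is decisive in both of the following settings.

If every iteration must end in the $\tau$-neighbourhood, as in [6], then the linear dependence on $\kappa$ cannot be improved. For this setting we find the exact limit of the parameter region as $\kappa\to\infty$.

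If we only require that the algorithm can be carried out, then the example forces $\theta=O(1/\sqrt{(1+\kappa)r})$. Our main theorem matches this up to a factor $(1+\kappa)^{\eta}$, for any fixed $\eta>0$. It gives

$$O_\eta\Big((1+\kappa)^{1/2+\eta}\sqrt r\,\log\frac{r\mu^0}{\epsilon}\Big) \tag{3}$$

iterations for the unmodified algorithm, on every product of symmetric cones. On the orthant, (3) improves (2) by a power of $n$ when $\kappa$ lies between two fixed positive powers of $n$. When $\kappa$ is superpolynomial in $n$, the bound (2) is the smaller one.

The closest earlier work is [12]. From it we take the idea of measuring steps in a local norm that appears only in the analysis and changes slowly. The norm in [12] is built from Rump's theorem on the sign-real spectral radius, and its analysis loses a power of the dimension. Our norm is built differently. It rests on Lemma 5, which says that a quadratic map whose Jacobian has a bounded inverse on a real ball has a holomorphic inverse on a complex ball, with constants independent of the dimension.

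Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the example. The analysis and the theorems are in Section 5, and Section 6 states what remains open. The standard results that we use are collected in the Appendix.

## 2 Cartesian $P_*(\kappa)$-symmetric cone horizontal linear complementarity problem

Let $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_m$ be a product of Euclidean Jordan algebras of ranks $r_1,\dots,r_m$, with identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,s\rangle=tr(x\circ s)$, and $\|\cdot\|$ denotes the associated Euclidean and operator norms. Put

$$r=\sum_{i}r_i,\qquad r^*=r-\min_i r_i,\qquad \omega=\sqrt{1+4\kappa}.$$

If $m\ge2$, then $r/2\le r^*<r$.

Given linear operators $Q,R$ on $\mathcal V$ and $q\in\mathcal V$, the problem is to find $x,s\in\mathcal K$ with $Qx+Rs=q$ and $\langle x,s\rangle=0$. The pair $(Q,R)$ has the $P_*(\kappa)$ property if $Qx+Rs=0$ implies

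$$\omega^2\sum_{i\in I_+}\langle x^{(i)},s^{(i)}\rangle+\sum_{i\notin I_+}\langle x^{(i)},s^{(i)}\rangle\ge0,\qquad I_+=\{i:\langle x^{(i)},s^{(i)}\rangle>0\}. \tag{4}$$

For $m=1$ this is monotonicity, whatever $\kappa$ is. For this reason our lower bounds assume $m\ge2$.

Let $\mathcal W=\mathcal V\times\mathcal V$, with blocks $\mathcal V_i\times\mathcal V_i$, and let $\Pi(d_x,d_s)=d_x+d_s$. For $z$ in $\mathcal V$ or $\mathcal W$, we write $|z|\in\mathbb R^m_+$ for the vector of the norms of its blocks. Products and inequalities in $\mathbb R^m$ are componentwise. We often use the following *splitting*: if $|p|\le\sum_jb_j$ with $b_j\ge0$, then $p=\sum_jp_j$ with $|p_j|\le b_j$.

A subspace $\mathcal L\subset\mathcal W$ is called a *$P_*(\kappa)$-subspace* if $\dim\mathcal L\ge\dim\mathcal V$ and all its elements satisfy (4).

**Lemma 1** *Let $\mathcal L$ be a $P_*(\kappa)$-subspace, and let $\Lambda:\mathcal W\to\mathcal V$ be linear and block diagonal with $\|\Lambda\|\le\frac12$. Then $\Pi-\Lambda$ maps $\mathcal L$ bijectively onto $\mathcal V$. Its inverse $T_\Lambda:\mathcal V\to\mathcal L$ satisfies $\|T_\Lambda\|\le2\omega$.*

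**Proof** Fix $d\in\mathcal L$. Let $\pi_i=\omega^2$ for $i\in I_+$ and $\pi_i=1$ otherwise, and put $\|z\|_\pi^2=\sum_i\pi_i|z|_i^2$. Since $|d|_i^2=|\Pi d|_i^2-2\langle d_x^{(i)},d_s^{(i)}\rangle$, inequality (4) gives

$$\|d\|_\pi\le\|\Pi d\|_\pi\le\tfrac12\|d\|_\pi+\|(\Pi-\Lambda)d\|_\pi .$$

Hence $\|d\|\le2\omega\|(\Pi-\Lambda)d\|$. Surjectivity follows from the dimension of $\mathcal L$. ∎

## 3 The predictor-corrector interior-point algorithm and its parameters

Let $(x,s)$ be strictly feasible and $\mu>0$. Let $P$ denote the quadratic representation, let $w$ be the Nesterov-Todd (NT) scaling point of $(x,s)$, and put

$$v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad \mathcal L_w=\{d\in\mathcal W: QP(w)^{1/2}d_x+RP(w)^{-1/2}d_s=0\}.$$

The scaling preserves the inner products in (4), so $\mathcal L_w$ is a $P_*(\kappa)$-subspace. The *step with right-hand side* $p$ is the unique $d\in\mathcal L_w$ with $\Pi d=p$. It leads to

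$$x^+=\sqrt\mu\,P(w)^{1/2}(v+d_x),\qquad s^+=\sqrt\mu\,P(w)^{-1/2}(v+d_s).$$

If $\lambda_{\min}(v)>\frac12$, the function $\varphi(t)=t-\sqrt t$ gives

$$p_v=2(v-v^2)\circ(2v-e)^{-1},\qquad\delta(v)=\tfrac12\|p_v\|.$$

The neighbourhood $\mathcal N(\tau,\mu)$ consists of the strictly feasible pairs with $\lambda_{\min}(v)>\frac12$ and $\delta(v)\le\tau$.

> **Algorithm 3.1: PC IPA of [6]**
>
> Let $\epsilon>0$, $\tau>0$, $0<\theta<1$, $\mu=\mu^0$ and $(x,s)\in\mathcal N(\tau,\mu^0)$.
>
> **while** $\langle x,s\rangle>\epsilon$ **do**
>
> 1. *(corrector step)* compute $w,v$ and take the step with right-hand side $p_v$;
> 2. *(predictor step)* recompute $w,v$ and take the step with right-hand side $-\theta v$;
> 3. *(update)* replace $\mu$ by $(1-\theta)\mu$.

Fix the product $\mathcal V$ and $\kappa$. We call $(\tau,\theta)$ **admissible** if the algorithm can be carried out for every $P_*(\kappa)$ problem, every $\epsilon$ and every permitted starting point. This means that all points are strictly feasible and that $\lambda_{\min}(v)>\frac12$ after every iteration.

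We call $(\tau,\theta)$ **invariant** if, in addition, every iteration ends in $\mathcal N(\tau,\mu)$ for the updated $\mu$. The result of [6] says that the pairs in (1) are invariant.

## 4 An extremal example

Let $m\ge2$, and order the blocks so that $r_1$ is the smallest rank. Let $c$ be a primitive idempotent of $\mathcal V_1$. Let $e'$ be the identity of $\mathcal V_2\times\cdots\times\mathcal V_m$, so that $\|e'\|^2=r^*$. Define

$$Sz=\frac{\omega}{\sqrt{r^*}}\langle e',z\rangle\,c,\qquad Q=I-S,\qquad R=-(I+S). \tag{5}$$

This is a block version of a triangular $2\times2$ matrix, whose handicap is known from [18]. Given $\tau>0$, choose $y>1$ with $\sqrt{r^*}\,y(y-1)/(2y-1)=\tau$. Put

$$\mu^0=1,\qquad x^0=s^0=e+(y-1)e',\qquad q=Qx^0+Rs^0.$$

Then $w=e$, $v=x^0$ and $\delta(v)=\tau$.

**Lemma 2** *The pair (5) has the $P_*(\kappa)$ property. If both steps of the first iteration are strictly feasible, then $\omega\tau<1$ and $\theta(1+\omega\sqrt{r^*})<2$. In that case the vector $v$ after this iteration has an eigenvalue $\ell$ with*

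$$\ell^2\le(1-\omega^2\tau^2)(1-\kappa r^*\theta^2).$$

**Proof** The equation $Qx+Rs=0$ means $x-s=Sp$, where $p=x+s$. For $i\ge2$ the inner product in block $i$ is $|p|_i^2/4$. In the first block it is

$$\tfrac14\big(|p|_1^2-\|Sp\|^2\big)\ge-\tfrac{\omega^2}4\sum_{i\ge2}|p|_i^2 .$$

This proves (4).

The steps are unique by Lemma 1. We find them in the span of the orthogonal idempotents $c$, $e'$ and $e-e'-c$, where all operations act coordinatewise.

Put $h=\omega\tau$. We have $p_v=-2\tau e'/\sqrt{r^*}$ and $Sp_v=-2hc$. After the corrector step, the coefficients of $c$ in $x$ and $s$ are therefore $1-h$ and $1+h$. Strict feasibility gives $h<1$. The coefficient of $e'$ in both vectors is $y^c=y^2/(2y-1)\ge1$.

The predictor step satisfies $\Delta x/x+\Delta s/s=-\theta$ in each coordinate, together with $\Delta x-\Delta s=S(\Delta x+\Delta s)$. Along $e'$ this gives $\Delta x=\Delta s=-\theta y^c/2$. Along $c$ it then gives $\Delta x-\Delta s=-\theta g$, where $g=\omega y^c\sqrt{r^*}$. Hence the new coefficients of $c$ in $x$ and $s$ are

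$$(1-h)\Big(1-\frac\theta2(1+h+g)\Big)\quad\text{and}\quad(1+h)\Big(1-\frac\theta2(1-h-g)\Big).$$

The first one is positive only if $\theta(1+g)<2$. Their product divided by $1-\theta$ is

$$\ell^2=(1-h^2)\Big(1-\frac{\theta^2\big((g+h)^2-1\big)}{4(1-\theta)}\Big).$$

Finally, $(g+h)^2-1\ge\omega^2r^*-1\ge4\kappa r^*$. ∎

## 5 Analysis of the predictor-corrector interior-point algorithm

### 5.1 The corrector and predictor steps

Let $\lambda_{\min}(v)>\frac12$. We have $p_v=2f(v)\circ(e-v^2)$, where $f(t)=t/((2t-1)(1+t))$. The function $f$ is decreasing, with $f(1/\sqrt2)=1$ and $f(1)=\frac12$. Together with $t/(2t-1)>\frac12$, this gives

$$|p_v|\le2f(\lambda_{\min}(v))\,|e-v^2|,\qquad\|e-v\|\le2\delta(v). \tag{6}$$

The next lemma is a blockwise form of estimates in [6]. We write $v^+$ and $w^+$ for the quantities after a step. After a predictor step, $v^+$ is computed with the updated $\mu$.

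**Lemma 3** *Let $\|e-v^2\|\le\frac12$, and let $d$ be a step with $\|d\|\le\frac14$. Then the new point is strictly feasible. For a corrector step and a predictor step, respectively,*

$$|e-(v^+)^2|\le\tfrac14|p_v|^2+\tfrac12|d|^2\le|d|^2,\qquad |e-(v^+)^2|\le|e-v^2|+\frac{|d|^2}{2(1-\theta)}.$$

**Proof** All eigenvalues of $\tilde x=v+d_x$ and $\tilde s=v+d_s$ exceed $0.45$, which gives strict feasibility. For a corrector step,

$$\tilde x\circ\tilde s-e=(e-v)^2\circ(2v-e)^{-1}+d_x\circ d_s,\qquad 0\preceq(e-v)^2\circ(2v-e)^{-1}\preceq\tfrac14p_v^2 .$$

For a predictor step, $\tilde x\circ\tilde s=(1-\theta)v^2+d_x\circ d_s$. Apply Proposition 1 of the Appendix in each block, and use $|d_x\circ d_s|\le\frac12|d|^2$ and $|\Pi d|^2\le2|d|^2$. ∎

**Lemma 4** *Under the assumptions of Lemma 3, there are a block diagonal orthogonal map $U$ of $\mathcal V$ and a block diagonal invertible map $H$ of $\mathcal W$ such that*

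$$H\mathcal L_w=\{(Uz_x,Uz_s):z\in\mathcal L_{w^+}\},\qquad |Hz-z|\le2|d|\,|z|\quad\text{for all }z\in\mathcal W.$$

**Proof** Let $\tilde w$ be the NT point of $(\tilde x,\tilde s)$, and put $g=P(w)^{1/2}$ and $\tilde g=P(\tilde w)^{1/2}$. The operator $P(g\tilde w)=g\tilde g^2g$ maps $s^+$ to $x^+$, so $w^+=g\tilde w$. The polar decomposition of $g\tilde g$ gives a block diagonal orthogonal $U$ with

$$P(w^+)^{1/2}=g\tilde gU,\qquad P(w^+)^{-1/2}=g^{-1}\tilde g^{-1}U.$$

Thus the first assertion holds with $Hz=(\tilde g^{-1}z_x,\tilde gz_s)$.

Let $\lambda$ be an eigenvalue of $\tilde w^{(i)}$, with primitive idempotent $c$. Then

$$\langle\tilde x,c\rangle=\langle\tilde s,P(\tilde w)c\rangle=\lambda^2\langle\tilde s,c\rangle.$$

The numbers $\langle\tilde x,c\rangle$ and $\langle\tilde s,c\rangle$ exceed $0.45$ and differ by at most $\sqrt2|d|_i$. Hence $\lambda^{\pm2}\le1+4|d|_i$, and so $|\lambda^{\pm1}-1|\le2|d|_i$. The spectrum of $\tilde g$ on $\mathcal V_i$ lies between the extreme eigenvalues of $\tilde w^{(i)}$, which proves the second assertion. ∎

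### 5.2 Technical lemmas

By Lemma 3, the right-hand side of a corrector step is bounded by the squares of the two preceding steps. Lemma 1 allows each such square to be amplified by a factor of order $\omega$, and this leads to the linear dependence on $\kappa$. We show that the amplification is only $O_\eta(\omega^\eta)$ per product.

**Lemma 5** *Let $E,E'$ be Euclidean spaces of the same dimension. Let $F:E\to E'$ be a polynomial map of degree at most two, with $F(0)=0$ and*

$$\|F'(a)b\|\ge\|b\|\qquad\text{for all }a,b\in E,\ \|a\|\le1.$$

*Extend $F$ to the complexifications. Then there is a holomorphic map $G$ on the complex ball $\|\zeta\|<\frac1{12}$, real at real points, with $F(G(\zeta))=\zeta$ and $\|G(\zeta)\|\le5\|\zeta\|$. Moreover, $\|G'(\zeta)\|\le10$ for $\|\zeta\|\le\frac1{24}$.*

**Proof** Since $F$ is quadratic,

$$F(a)-F(a')=F'\Big(\frac{a+a'}2\Big)(a-a'),\qquad\operatorname{Im}F(a+\mathrm ib)=F'(a)b.$$

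The first identity is familiar from the quadratic case of the Jacobian conjecture, cf. [19]. We obtain

$$\|a\|\le\|F(a)\|\quad(a\text{ real},\ \|a\|\le1),\qquad\|\operatorname{Im}z\|\le\|\operatorname{Im}F(z)\|\quad(\|\operatorname{Re}z\|\le1). \tag{7}$$

We claim that every complex $z_0$ satisfies

$$\|z_0\|\le\tfrac12,\quad\|F(z_0)\|<\tfrac1{12}\quad\Longrightarrow\quad\|z_0\|\le5\|F(z_0)\|. \tag{8}$$

Write $F(z_0)=\xi+\mathrm i\xi'$, $\sigma=\|\xi'\|$ and $a_0=\operatorname{Re}z_0$. If $\sigma=0$, then (8) follows from (7). Let $\sigma>0$, and consider

$$\mathcal X=\{(z,t)\in E_{\mathbb C}\times\mathbb C:F(z)=\xi+t\xi'\}.$$

This set has no isolated points, because there are more unknowns than equations. Put $\psi=\|\operatorname{Re}z-a_0\|^2+\sigma^2(\operatorname{Re}t)^2$ and

$$\Omega=\{(z,t):\ \psi<8\sigma^2,\ \ 0<\operatorname{Im}t<2,\ \ \|\operatorname{Im}z\|<3\sigma\}.$$

On $\overline\Omega$ we have $\|\operatorname{Re}z\|<1$. By (7), $(z_0,\mathrm i)\in\mathcal X\cap\Omega$, and

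$$\|\operatorname{Im}z\|\le\sigma\operatorname{Im}t\le2\sigma\qquad\text{on }\mathcal X\cap\overline\Omega. \tag{9}$$

Let a dot denote the complex bilinear extension of the inner product. The function

$$\phi=-\operatorname{Re}\big[(z-a_0)\cdot(z-a_0)+\sigma^2t^2\big]-8\sigma^2\operatorname{Im}t$$

is the real part of a polynomial, and $\phi(z_0,\mathrm i)\ge-7\sigma^2$. By (9), on $\mathcal X\cap\overline\Omega$ we have

$$\phi\le-\psi+\sigma^2\big(2(\operatorname{Im}t)^2-8\operatorname{Im}t\big).$$

So $\phi\le-8\sigma^2$ at those points where $\psi=8\sigma^2$ or $\operatorname{Im}t=2$. The boundary part $\|\operatorname{Im}z\|=3\sigma$ does not meet $\mathcal X$. The maximum principle (Proposition 2) therefore gives a point $(a,t)\in\mathcal X\cap\overline\Omega$ with $t$ real.

By (9), $a$ is real, and by (7), $\|a\|\le\|\xi\|+\sigma|t|$. Also $\|a-a_0\|+\sigma|t|\le\sqrt{2\psi}\le4\sigma$. Hence $\|a_0\|\le\|\xi\|+4\sigma$, and

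$$\|z_0\|^2\le(\|\xi\|+4\sigma)^2+\sigma^2\le18\|F(z_0)\|^2.$$

This proves (8).

By (8), $F$ is a proper map from the open set $\{z:\|z\|<\frac12,\ \|F(z)\|<\frac1{12}\}$ to the ball $\|\zeta\|<\frac1{12}$. The only preimage of $0$ is $0$, and $F'(0)$ is invertible. By Proposition 3, this map has a holomorphic inverse $G$. It is real at real points by (7). Since $\|G\|\le\frac5{12}$, Cauchy's estimate gives the bound on $G'$. ∎

A *block product* is a bilinear map $B:\mathcal W\times\mathcal W\to\mathcal V$ with $|B(z,z')|\le|z||z'|$ for all $z,z'$. If $|p|\le|z||z'|$, then $p=B(z,z')$ for the block product

$$B(a,a')^{(i)}=\frac{\langle a^{(i)},z^{(i)}\rangle\,\langle a'^{(i)},z'^{(i)}\rangle}{|z|_i^2\,|z'|_i^2}\,p^{(i)}, \tag{10}$$

where a block with zero denominator is set to zero. This $B$ is symmetric if $z=z'$.

An *expression of order* $k$ is a rooted binary tree with $k$ internal vertices and $k+1$ leaves. Each internal vertex carries a block product, and each leaf carries a vector $u\in\mathcal V$ with $\|u\|\le1/\omega$. For a linear map $T:\mathcal V\to\mathcal W$, the value $X[T]$ of an expression $X$ is defined recursively:

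- a leaf $u$ has the value $Tu$;
- a vertex $B$ with subexpressions $Y,Z$ has the value $TB(Y[T],Z[T])$.

Now let $\hat T(t)$ be a polynomial whose coefficients are linear maps $\mathcal V\to\mathcal W$. A *pure value* is a vector $X[\hat T(t)]$ with $t\in[-1,1]$. A *mixed value* is obtained in the same way, except that each vertex may use its own $t\in[-1,1]$.

**Lemma 6** *Let $\hat T$ have degree at most $N$. Every mixed value of order $k$ is a linear combination of pure values of order $k$, in which the sum of the absolute values of the coefficients is bounded in terms of $k$ and $N$ only.*

**Proof** We use induction on $k$. The case $k=0$ is trivial. By the induction hypothesis and bilinearity, it suffices to treat the vector

$$\hat T(t)p,\qquad p=B(Y(t'),Z(t'')).$$

Here $Y(\cdot)=Y[\hat T(\cdot)]$ and $Z(\cdot)=Z[\hat T(\cdot)]$ for two expressions whose orders add up to $k-1$. Both are polynomials of degree at most $n_0=2kN$.

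Fix $2n_0+N+1$ distinct points $t_l\in[-1,1]$. Let $\Gamma$ be an upper bound on $[-1,1]$ for the sum of the absolute values of the Lagrange basis polynomials of any subset of these points.

Fix a block $i$. At most $n_0$ of the points satisfy $\Gamma|Y(t_l)|_i<|Y(t')|_i$. Otherwise, interpolation at $n_0+1$ of them would give $|Y(t')|_i<|Y(t')|_i$. The same holds for $Z$. Hence there is a set $J_i$ of $N+1$ indices with

$$|p|_i\le\Gamma^2|Y(t_l)|_i\,|Z(t_l)|_i\qquad(l\in J_i).$$

Interpolation on $J_i$ gives $\hat T(t)=\sum_lc_{il}\hat T(t_l)$, where $|c_{il}|\le\Gamma$ and $c_{il}=0$ for $l\notin J_i$. Define $p_l$ by $p_l^{(i)}=c_{il}p^{(i)}$. Then

$$\hat T(t)p=\sum_l\hat T(t_l)p_l,\qquad|p_l|\le\Gamma^3|Y(t_l)||Z(t_l)|.$$

By (10), each term is $\Gamma^3$ times a pure value of order $k$. ∎

From now on we fix $\eta\in(0,1]$ and put

$$\rho=\omega^\eta,\qquad D=\lceil1/\eta\rceil,\qquad\text{so that }\rho^D\ge\omega.$$

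The letter $C$ denotes positive constants that depend only on $\eta$.

**Lemma 7** *There is $A=A(\eta)\ge1$ such that $\|X[T_0]\|\le A\rho^k$ for every $P_*(\kappa)$-subspace and every expression $X$ of order $k\le D$.*

**Proof** Lemma 1 gives $\|X[T_0]\|\le2^{2k+1}\omega^k$. This suffices if $\rho<96D$, because then $\omega\le C$. So assume that $\rho\ge96D$.

Let $K_k$ be the supremum of $\|X[T_\Lambda]\|$ over all expressions of order $k$ and all block diagonal $\Lambda$ with $\|\Lambda\|\le3(D-k)/\rho$. Then $K_0\le2$, and it is enough to prove that

$$K_k\le C\rho\,(K_{k-1}+1)\qquad(1\le k\le D). \tag{11}$$

Take such $X$ and $\Lambda$. Some vertex of $X$ has two leaves $u,u'$ as its children. Put $b=T_\Lambda u$ and $b'=T_\Lambda u'$. The vector $p$ to which $T_\Lambda$ is applied at this vertex satisfies $|p|\le\frac12(|b|^2+|b'|^2)$. The value of $X$ is linear in $p$. By splitting and (10), we may therefore assume that $u'=u$ and that the block product $B$ at this vertex is symmetric.

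Define $F:\mathcal L\to\mathcal V$ by

$$F(z)=2\omega\big((\Pi-\Lambda)z-\tfrac18B(z,z)\big).$$

For real $a$ with $\|a\|\le1$, the map $\Lambda+\frac14B(a,\cdot)$ is block diagonal and has norm at most $\frac12$. So Lemma 1 shows that Lemma 5 applies to $F$. Put

$$z(\alpha)=G(2\omega\alpha u),\qquad T(\alpha)=2\omega\,G'(2\omega\alpha u).$$

For complex $|\alpha|\le\frac1{48}$ these functions are holomorphic, with $\|z(\alpha)\|\le10|\alpha|$ and $\|T(\alpha)\|\le20\omega$. For real $\alpha$ we have $T(\alpha)=T_{\Lambda(\alpha)}$, where

$$\Lambda(\alpha)=\Lambda+\tfrac14B(z(\alpha),\cdot),\qquad\|\Lambda(\alpha)-\Lambda\|\le3|\alpha|. \tag{12}$$

Since $z'(0)=b$, differentiation of the inverse gives

$$T_\Lambda B(b,b)=4T'(0)u. \tag{13}$$

Let $\hat T(t)$ be the Taylor polynomial of $T(t/\rho)$ of degree $N=D(D+1)$. By Cauchy's estimates, for $t\in[-1,1]$,

$$\|\hat T(t)-T(t/\rho)\|\le40\omega(48/\rho)^{N+1}\le C\omega^{-D}.$$

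An expression of order $k-1$ has $2k-1$ vertices, of which $k$ are leaves. Replacing $T(t/\rho)$ by $\hat T(t)$ at one vertex after another therefore changes its value by at most $C\omega^{-D}\omega^{2k-2}\omega^{-k}\le C$. In view of (12), every pure value of order $k-1$ has norm at most $K_{k-1}+C$.

By (13), the value of the chosen vertex is $4\rho\hat T'(0)u$. Interpolation at $N+1$ fixed points of $[-1,1]$ writes this vector as $\rho\sum_lc_l\hat T(t_l)u$, with $\sum_l|c_l|\le C$. Replace the vertex and its two children by the single leaf $u$. All the other vertices use $T_\Lambda=\hat T(0)$. Thus $X[T_\Lambda]$ is a combination of mixed values of order $k-1$, with coefficients $\rho c_l$. Lemma 6 now gives (11). ∎

### 5.3 A local norm

Let $\mathcal L$ be a $P_*(\kappa)$-subspace and $T=T_0$. For $b\in\mathbb R^m_+$ define

$$\nu(b)=\inf\Big\{\sum_jt_j\rho^{2k_j}:\ b\le\sum_jt_j\,|X_j[T]|\Big\}.$$

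The sums are finite, $t_j\ge0$, and $X_j$ is an expression of order $k_j\le D$.

The function $\nu$ is monotone, subadditive and positively homogeneous. It does not change if one block diagonal orthogonal map is applied to both components of $\mathcal L$. Furthermore,

$$A^{-1}\|b\|\le\nu(b)\le2\omega\|b\|. \tag{14}$$

The first inequality follows from Lemma 7. For the second, choose $u$ with $|u|=b$ and note that $|u|\le2|Tu|$. For $z\in\mathcal W$ we abbreviate $\nu(|z|)$ to $\nu(z)$.

**Lemma 8** *Every $z\in\mathcal L$ satisfies $\nu(z)\le\omega\|\Pi z\|$. If $|\Pi z|\le\sum_jb_jb_j'$ with $b_j,b_j'\ge0$, then*

$$\nu(z)\le A^2\rho^2\sum_j\nu(b_j)\nu(b_j').$$

**Proof** The first assertion follows from $z=T\Pi z$. For the second, splitting reduces the claim to the case

$$|\Pi z|\le\rho^{-2k}|Y[T]||Z[T]|,$$

where $Y,Z$ have orders at most $D$ and $k$ is the sum of their orders. We must show that $\nu(z)\le A^2\rho^2$.

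If $k<D$, then $\rho^{2k}z$ is the value of an expression of order $k+1$, by (10). Hence $\nu(z)\le\rho^2$. If $k\ge D$, then Lemma 7 gives $\|\Pi z\|\le A^2\rho^{-k}\le A^2/\omega$. Hence $\nu(z)\le A^2$. ∎

**Lemma 9** *There is $\gamma_1=\gamma_1(\eta)>0$ with the following property. Let $\mathcal L$ and $\mathcal L'=H\mathcal L$ be $P_*(\kappa)$-subspaces with norms $\nu$ and $\nu'$. Suppose that $H$ is invertible and that $|Hz-z|\le h|z|$ for all $z$, where $h\in\mathbb R^m_+$ and $\nu(h)\le\gamma_1\rho^{-2}$. Then $\nu'\le2\nu$.*

**Proof** Put $\beta=A^2\rho^2\nu(h)\le A^2\gamma_1$, and assume that $\beta\le\frac14$. By (14), all entries of $h$ are at most $\beta$. Let $T'$ be the inverse of $\Pi$ on $\mathcal L'$.

For $p\in\mathcal V$ let $z=H^{-1}T'p\in\mathcal L$. Then $|\Pi(z-Tp)|=|\Pi(z-Hz)|\le2h|z|$. Lemma 8 gives $\nu(z-Tp)\le2\beta\nu(z)$, and hence $\nu(z)\le2\nu(Tp)$. Since $|T'p-z|\le\beta|z|$, we obtain

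$$\nu(T'p-Tp)\le6\beta\,\nu(Tp). \tag{15}$$

We show by induction that every expression $X$ of order $k\le D$ satisfies

$$\nu(X[T']-X[T])\le C\beta\rho^{2k}. \tag{16}$$

For $k=0$ this follows from (15). Let $X$ have root $B$ and subexpressions $Y,Z$, and put $p=B(Y[T],Z[T])$ and $p'=B(Y[T'],Z[T'])$. Then

$$|p'-p|\le\big|Y[T']-Y[T]\big|\,\big|Z[T']\big|+\big|Y[T]\big|\,\big|Z[T']-Z[T]\big|.$$

The orders of $Y$ and $Z$ add up to $k-1$. So Lemma 8 and the induction hypothesis give $\nu(Tp'-Tp)\le C\beta\rho^{2k}$. In particular, $\nu(Tp')\le C\rho^{2k}$. Applying (15) to $p'$ proves (16).

Choose $\gamma_1$ so small that $C\beta\le\frac12$ in (16) for all $k\le D$. The number $M=\sup_{b\ne0}\nu'(b)/\nu(b)$ is finite by (14). For $X$ of order $k\le D$,

$$\nu'(X[T])\le\nu'(X[T'])+M\nu(X[T']-X[T])\le(1+M/2)\rho^{2k}.$$

By the definition of $\nu$, this implies $M\le1+M/2$, that is, $M\le2$. ∎

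### 5.4 Parameter ranges and complexity bound

We first state the restrictions imposed by the example.

**Theorem 1** *Let $m\ge2$ and $\kappa\ge0$.*

*i. If $(\tau,\theta)$ is admissible, then*

$$\tau<\frac1{\sqrt{1+4\kappa}},\qquad\theta<\frac2{1+\sqrt{(1+4\kappa)r^*}}.$$

*ii. If $(\tau,\theta)$ is invariant, then*

$$\big(1-(1+4\kappa)\tau^2\big)\big(1-\kappa r^*\theta^2\big)\ge(1-\tau)^2. \tag{17}$$

*In particular, $\tau\le1/(1+2\kappa)$ and $\kappa(1+4\kappa)r^*\theta^2\le1$.*

**Proof** Part i is contained in Lemma 2. If the pair is invariant, then the eigenvalue $\ell$ of that lemma lies in $(\frac12,1]$ and

$$\tau\ge\frac{\ell(1-\ell)}{2\ell-1}\ge1-\ell.$$

Since $\tau<1$, this gives (17). The bound on $\tau$ follows from $1-\omega^2\tau^2\ge(1-\tau)^2$. The bound on $\theta$ follows from (17) and the identity

$$(1-\tau)^2=(1-\omega^2\tau^2)(1-\omega^{-2})+(\omega\tau-\omega^{-1})^2.\qquad∎$$

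For large $\kappa$, no problem gives a stronger restriction on invariance.

**Theorem 2** *Let $m\ge2$, let $a,b>0$ satisfy $(a-1)^2+b^2\ne1$, and put*

$$\tau=\frac a{4\kappa},\qquad\theta=\frac b{2\kappa\sqrt{r^*}}.$$

*There is $\kappa_0$, depending only on $a$ and $b$, such that for $\kappa\ge\kappa_0$ the pair $(\tau,\theta)$ is invariant if and only if $(a-1)^2+b^2<1$.*

**Proof** All asymptotic terms refer to $\kappa\to\infty$ and are uniform in $\mathcal V$. The left-hand side of (17) minus its right-hand side equals $(2a-a^2-b^2+o(1))/(4\kappa)$. This proves necessity.

For sufficiency, consider a step $d$ with right-hand side $p$. By (4) and $\langle d_x^{(i)},d_s^{(i)}\rangle\le|p|_i^2/4$,

$$\|d\|^2\le\|p\|^2+2\kappa\sum_{i\in I_+}|p|_i^2. \tag{18}$$

If $I_+$ contains all the indices, then even $\|d\|\le\|p\|$.

Start from a point of $\mathcal N(\tau,\mu)$. By (6), $\|e-v^2\|=o(1)$. The corrector step has $\|d\|^2\le4(1+2\kappa)\tau^2=o(1)$. So Lemma 3 applies, and the corrected vector $v^c$ satisfies

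$$\|e-(v^c)^2\|\le(3+4\kappa)\tau^2=\frac{a^2+o(1)}{4\kappa}.$$

Any proper subset of the blocks has total rank at most $r^*$. Hence the predictor step has

$$\|d\|^2\le\theta^2\lambda_{\max}(v^c)^2(r+2\kappa r^*)=\frac{b^2+o(1)}{2\kappa}.$$

By Lemma 3, the resulting vector $v^p$ satisfies $\|e-(v^p)^2\|\le(a^2+b^2+o(1))/(4\kappa)$. Then (6) gives $\delta(v^p)\le(a^2+b^2+o(1))/(8\kappa)$. If $a^2+b^2<2a$, this is less than $\tau$ for large $\kappa$. ∎

Thus, as long as invariance is required, the largest update parameter in (1) can asymptotically be multiplied by $4\sqrt{r/r^*}\le4\sqrt2$, and by no more. Without invariance, the range is much larger.

**Theorem 3** *For every $\eta\in(0,1]$ there is $\gamma=\gamma(\eta)>0$ such that, for every product $\mathcal V$ and every $\kappa\ge0$, all pairs with*

$$0<\tau\le\frac\gamma{(1+4\kappa)^{1/2+\eta}},\qquad0<\theta\le\frac\gamma{(1+4\kappa)^{1/2+\eta}\sqrt r}$$

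*are admissible. With such a pair, Algorithm 3.1 stops after at most*

$$\max\Big\{0,\Big\lceil\frac1\theta\log\frac{3r\mu^0}{2\epsilon}\Big\rceil\Big\}$$

*iterations.*

**Proof** Take $\gamma=\min\{\gamma_1/4,\ 1/(80A^2)\}$ and put $\sigma=\gamma\rho^{-2}$. The assumptions say that $\omega\tau\le\sigma$ and $\omega\theta\sqrt r\le\sigma$. In particular, $\tau,\theta\le\frac1{80}$.

Let $d^c$ and $d^p$ be the two steps of an iteration. Let $\nu$, $\nu^c$ and $\nu^p$ be the norms associated with $\mathcal L_w$ at its start, after the corrector step and after the predictor step. We prove by induction that at the start of every iteration

$$\|e-v^2\|\le\tfrac12,\qquad\nu(d^c)\le2\sigma. \tag{19}$$

Initially, (6) gives $\|e-v^2\|\le2\tau(2+2\tau)\le\frac12$, and Lemma 8 gives $\nu(d^c)\le2\omega\tau\le2\sigma$.

Assume (19). By (14), $\|d^c\|\le2A\sigma\le\frac14$. By Lemma 3, the corrected point is strictly feasible and $|e-(v^c)^2|\le|d^c|^2$. Since $\nu(2|d^c|)\le4\sigma\le\gamma_1\rho^{-2}$, Lemmas 4 and 9 give $\nu^c\le2\nu$.

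The right-hand side of the predictor step has norm at most $2\theta\sqrt r$. Hence $\nu^c(d^p)\le2\sigma$ and $\|d^p\|\le\frac14$. The same three lemmas show that the new point is strictly feasible, that $\nu^p\le2\nu^c$, and that

$$|e-(v^p)^2|\le|d^c|^2+|d^p|^2.$$

This proves the first part of (19) for the next iteration.

By (6), the next corrector step $d$ satisfies $|\Pi d|\le2|d^c|^2+2|d^p|^2$. We also have $\nu^p(d^c)\le8\sigma$ and $\nu^p(d^p)\le4\sigma$. Lemma 8 yields

$$\nu^p(d)\le2A^2\rho^2(64+16)\sigma^2=160A^2\gamma\sigma\le2\sigma,$$

which completes the induction.

Finally, (19) implies $\lambda_{\min}(v)>\frac12$ and $\langle x,s\rangle=\mu\,tr(v^2)\le\frac32r\mu$. After $k$ iterations $\mu=(1-\theta)^k\mu^0$, and the iteration bound follows. ∎

**Corollary 1** *Let $0<\epsilon<r\mu^0/4$. With the largest parameters of Theorem 3, Algorithm 3.1 has the iteration bound (3). If $m\ge2$, then with any admissible pair it performs at least*

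$$\frac12\Big(\sqrt{(1+4\kappa)r^*}-1\Big)\log\frac{r\mu^0}{4\epsilon}$$

*iterations.*

**Proof** The first statement is immediate. For the second, $\lambda_{\min}(v)>\frac12$ shows that the gap after $k$ iterations exceeds $r(1-\theta)^k\mu^0/4$. Since $-\log(1-\theta)\le\theta/(1-\theta)$, termination requires $k\ge(\theta^{-1}-1)\log(r\mu^0/(4\epsilon))$. Now apply part i of Theorem 1. ∎

## 6 Concluding remarks

On every product with at least two factors, the PC IPA of [6] has two different thresholds as $\kappa\to\infty$. The supremum of the update parameters that preserve a $\tau$-neighbourhood is $(1+o(1))/(2\kappa\sqrt{r^*})$. The supremum of those with which the algorithm always works is $\kappa^{-1/2+o(1)}/\sqrt r$. Both statements are uniform in the cone, and the single example (5) gives both upper limits. The linear dependence on the handicap in [6] is therefore caused by the requirement that the iterates return to the initial neighbourhood.

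Our lower bounds concern fixed parameters that must work for the whole $P_*(\kappa)$ class. They do not apply to adaptive step lengths. The constant $\gamma(\eta)$ produced by the proof is very small. It remains open whether Theorem 3 holds with $\eta=0$.

## Appendix

We use the following facts about Euclidean Jordan algebras [9,14]. The norm satisfies $\|x\circ y\|\le\|x\|\|y\|$, and $P(P(x)y)=P(x)P(y)P(x)$. If $w=\sum_j\lambda_jc_j$ is a spectral decomposition, then $P(w)c_j=\lambda_j^2c_j$, and every eigenvalue of $P(w)$ has the form $\lambda_j\lambda_l$. For $x,s\in\operatorname{int}\mathcal K$, the NT point is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$.

**Proposition 1** (Proposition 21 and Lemma 30 of [16]) *Let $x,s,u\in\operatorname{int}\mathcal K$. The eigenvalues of $P(x)^{1/2}s$ do not change if $(x,s)$ is replaced by $(P(u)x,P(u)^{-1}s)$. In particular, they are the eigenvalues of $\mu v^2$. Moreover, $\|P(x)^{1/2}s-\beta e\|\le\|x\circ s-\beta e\|$ for every real $\beta$.*

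The two elements in the last inequality have the same trace, so the choice of $\beta$ is immaterial.

**Proposition 2** (maximum principle on analytic sets; see [3]) *Let $\mathcal X\subset\mathbb C^n$ be an algebraic set without isolated points. Let $\Omega$ be a bounded open set, and let $\phi$ be the real part of a polynomial. For every $z\in\mathcal X\cap\Omega$ there is $z'\in\mathcal X\cap\partial\Omega$ with $\phi(z')\ge\phi(z)$.*

**Proposition 3** (see Chapter 15 of [15]) *A proper holomorphic map between two domains in $\mathbb C^n$ is a surjective finite branched covering. Consequently, a proper holomorphic map from an open subset of $\mathbb C^n$ to a ball in $\mathbb C^n$ is biholomorphic if some point has exactly one preimage and the derivative is invertible there.*
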